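# Distributed Consensus among Random Walkers at the Chebyshev Rate, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed network, Chebyshev polynomials reduce the consensus time from the inverse spectral gap to its square root. We show that this reduction survives random motion of the agents, up to logarithmic factors. The agents perform independent stationary random walks on a large connected graph of bounded degree with $S$ sites. Their density is any value between a positive constant and $S$, and they communicate when they occupy equal or adjacent sites. Given a lower bound $\mu$ on the spectral gap of the graph, we construct a linear recurrence, with one number per message, that computes the average to accuracy $\varepsilon\ge e^{-S}$ in time $\mu^{-1/2}(\log S)^{O(1)}\log(S/\varepsilon)$, with high probability. The communication graph may be disconnected at all times. On the square grid the bound is optimal up to logarithms. We also prove that, at bounded density and with symmetric local weights, the Chebyshev recurrence itself diverges almost surely once its parameters pass a threshold independent of the network size. The power of the logarithm is large, so the speed-up is asymptotic.

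## I. Introduction

The standard consensus iteration is a diffusion, and its convergence time is the inverse of a spectral gap. On a fixed network, Chebyshev polynomials [2] and related second order recurrences [3], [4], [5] replace this time by its square root.

Montijano, Montijano and Sagüés [1] asked what remains of this gain when the network changes. They gave a sufficient condition for the convergence of the Chebyshev recurrence on connected switching graphs. They also simulated randomly moving agents, a case that their condition does not cover. With 100 agents they observed a fourfold speed-up, and they warned that more aggressive parameters might diverge.

Later work has delimited the problem. Under arbitrary switching the square root cannot be kept [6], even if only two edges change per round [8]. It can be kept when the graphs share a connected subgraph [7], or when the edges of a fixed graph are activated by independent clocks, with a rate that involves effective resistances [9]. Dvinskikh et al. [10] keep it when the weights drift very slowly, or when changes are rare and detected. For Markovian networks, the bound in [8] is at least the mixing time of the network process.

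None of these results gives acceleration for freely moving agents. Links then last for a bounded expected time, no subgraph persists, and the positions mix on the diffusive time scale that one wants to beat. Sarwate and Dimakis [11] analyze gossip when positions are redrawn independently at each step, and leave random walks for future work. A rumor does spread at linear speed among random walkers on a lattice [12]. However, a rumor can be copied, whereas a linear averaging algorithm has to transport mass.

This paper treats independent random walks on an arbitrary connected graph of bounded degree, with spectral gap $\mu_*$. The model is stated in Assumption II.1, and the results concern large graphs.

- At bounded density and with symmetric local weights, the recurrence of [1] diverges almost surely when it is tuned for a small gap (Theorem IV.1).
- A recurrence with logarithmically many registers reaches consensus in time $\mu_*^{-1/2}$, up to logarithmic factors and with high probability. A constant number of registers gives any exponent above $1/2$. The agents need no positions or identifiers (Theorem V.3 and Corollary V.4). This is the main result.
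- The standard iteration, with diagonal weights bounded below, needs time of order $\mu_*^{-1}$. So do linear recurrences with deterministic coefficients if agents communicate only within a site (Proposition VI.1).

For $N$ agents at constant density on a square grid, the consensus time therefore drops from order at least $N$ to $\sqrt N$, up to logarithms, and this is optimal.

Several ingredients come from elsewhere. Summing momenta with different damping factors is the aggregated momentum of Lucas et al. [13]. Geometrically spaced poles are the classical way to keep a phase margin over many scales [14]. The connection between relative errors and complex spectra is used in [15]. Comparing a particle system with a macroscopic profile is standard in hydrodynamic limits [16]. The divergence proof uses the unitary representation method of Furstenberg [17], [18].

Section II presents the model and Section III the algorithm. Sections IV and V analyze the Chebyshev recurrence and the new algorithm. Section VI gives lower bounds, and Section VII concludes. The longer proofs are in the Appendix.

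## II. Background on Mobile Networks and Chebyshev Consensus

Fix constants $\Delta\ge2$, $\rho_0>0$ and $\vartheta\in(0,1]$.

**Assumption II.1 (Random motion).** The environment is a connected graph with $S$ sites and degrees at most $\Delta$. There are $N=\rho S$ agents, with $\rho_0\le\rho\le S$. They start at independent uniform sites and move independently, crossing each incident edge at rate one. At each integer time, every pair of agents at equal or adjacent sites is linked, independently, with probability $\vartheta$.

Thus $\vartheta<1$ adds link failures to the motion.

Let $\Lambda$ be the Laplacian of the environment and $\mu_*\ge S^{-2}$ its smallest nonzero eigenvalue. Put $P_t=e^{-t\Lambda}$. Site functions carry the Euclidean norm, and their products and quotients are pointwise. We write
$$\|\nabla f\|^2=\langle f,\Lambda f\rangle,\qquad \|\psi\|_*=\sup_{\|\nabla f\|\le1}\langle\psi,f\rangle ,$$
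the second for $\psi$ with zero sum.

Vectors indexed by agents carry the inner product $\rho^{-1}\sum_ax_ay_a$. If $X_a(t)$ is the position of agent $a$, define
$$(J_tf)_a=f(X_a(t)),\qquad (J_t^*\mathbf y)_i=\rho^{-1}\sum_{a:\,X_a(t)=i}y_a .$$
We put $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Unless stated otherwise, $C$ and the constants hidden in $\lesssim$ depend only on $\Delta,\rho_0,\vartheta$.

The goal is to compute the average $\bar x$ of $\mathbf x(0)$. Let $\mathbf A(n)$ be weight matrices compatible with the links. The standard iteration is $\mathbf x(n)=\mathbf A(n)\mathbf x(n-1)$.

The algorithm of [1] takes $-1<\lambda_m<\lambda_M<1$ and sets $c=2/(\lambda_M-\lambda_m)$ and $d=(\lambda_M+\lambda_m)/(\lambda_M-\lambda_m)$. It starts with $\mathbf x(1)=(c\mathbf A(1)-d\mathbf I)\mathbf x(0)/(c-d)$ and continues with
$$\mathbf x(n)=2\frac{T_{n-1}(c-d)}{T_n(c-d)}(c\mathbf A(n)-d\mathbf I)\mathbf x(n-1)-\frac{T_{n-2}(c-d)}{T_n(c-d)}\mathbf x(n-2),\tag{1}$$
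where $T_n$ is the Chebyshev polynomial of the first kind. On a fixed network, the best value of $1-\lambda_M$ is the spectral gap of $\mathbf A$.

## III. Consensus Algorithm Using Several Momentum Registers

Choose a number of registers $K\ge1$ and a bound $\mu$ with $S^{-2}\le\mu\le\min\{\mu_*,1/2\}$. For a large constant $C_0$, set
$$\Gamma=\lceil C_0(K\mu^{-1/K}+\log S)\rceil,\qquad \tau=\Gamma^{28},\qquad W=\tau^{13},\qquad M=W/\tau,$$
$$h=\frac1{4+6(\Delta+1)\rho},\qquad \alpha=\tau^{-2},\qquad \gamma_l=\alpha\mu^{l/(2K)}\quad(1\le l\le K).$$
We assume throughout that $W\le S^2$. No hidden constant depends on $C_0$, which is chosen last.

Let $\mathbf L(t)$ be $h$ times the Laplacian of the communication graph at time $t$. The algorithm runs in epochs of duration $2W$.

**Algorithm 1.** Set $\mathbf v_1(0)=\dots=\mathbf v_K(0)=0$. In epoch $n=0,1,\dots$:

1. At time $2nW$, set $\mathbf y=\mathbf x(n)$. Stay silent for time $W$.
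2. At the times $t=(2n+1)W+k\tau$, $k=0,\dots,M$, perform the round $\mathbf y\leftarrow\mathbf y-\mathbf L(t)\mathbf y$.
3. Put $\mathbf w(n)=\mathbf x(n)-\mathbf y$ and update locally:
$$\mathbf x(n+1)=\mathbf x(n)-\mathbf w(n)+\sum_l\mathbf v_l(n),\qquad \mathbf v_l(n+1)=(1-\gamma_l)\mathbf v_l(n)-\alpha\mathbf w(n).\tag{2}$$

Each agent stores $K+2$ numbers and broadcasts one per round. The algorithm is linear, fixes constant vectors and preserves the average. Silent time is counted in all our bounds.

## IV. Analysis of the Chebyshev Recurrence under Motion

Call a weight rule *symmetric and local* if $\mathbf A(n)$ is symmetric, $\mathbf A(n)\mathbf 1=\mathbf 1$, and the block of each connected component depends only on that component. We also require that the link in a component of two agents has a fixed weight $\omega>0$. Local degree weights and constant weights are examples.

**Theorem IV.1 (Divergence).** *Let Assumption II.1 hold with $\rho\le\rho_1$, and use a symmetric local rule. There are $\epsilon_0>0$ and $S_0$, depending only on $\Delta,\rho_0,\rho_1,\vartheta,\omega$, with the following property. If $S\ge S_0$ and*
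$$1-\lambda_M<\epsilon_0(\lambda_M-\lambda_m),$$
*then, for each nonconstant $\mathbf x(0)$, the quantity $\|\mathbf x(n)\|+\|\mathbf x(n-1)\|$ in (1) grows exponentially, almost surely.*

*Proof.* See Appendix A. ∎

The threshold does not depend on $S$. Hence the tuning $1-\lambda_M\asymp\mu_*$ with $\lambda_m\le0$ diverges on all large grids, even without link failures.

## V. Analysis of the Proposed Algorithm under Motion

The matrices $\mathbf L(t)$ do not stay close to any fixed matrix. We therefore study the state as seen from the sites.

Suppose that the positions are independent with laws $p_a$, and that $\mathbf y$ is deterministic. The *profile* of $\mathbf y$ consists of a density, a local mean and a variance:
$$m=\frac1\rho\sum_ap_a,\qquad f=\frac1{\rho m}\sum_ay_ap_a,\qquad \mathcal V=\|\mathbf y\|^2-\sum_im_if_i^2 .$$
Every site function $\phi$ satisfies
$$\mathbb E\|\mathbf y-J\phi\|^2=\mathcal V+\sum_im_i(f_i-\phi_i)^2.\tag{3}$$

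The *$t$-forecast* from a configuration $X$ is the profile with $p_a=P_t(X_a,\cdot)$. Denote its density by $m^t$. We call $X$

- *regular* if $\|m^W-1\|_\infty\le\sigma$, where $\sigma=\Gamma W^{-1/4}=\Gamma^{-6}\tau^{-3}$;
- *smooth* if, for all $t\in[\tau/2,\tau]$, we have $\|m^t-1\|_\infty\le\Gamma\tau^{-1/4}$, and $|m^t_i-m^t_j|\le\Gamma\tau^{-1/2}$ on every edge.

For the analysis only, we use a *modified algorithm*. It skips round $k\ge1$ of an epoch if the configuration at round $k-1$ is not smooth. With high probability no round is skipped.

Put
$$P=P_{2W},\qquad R=I-P,\qquad |f|^2=\langle f,Rf\rangle,\qquad \kappa=\vartheta h\rho,\qquad g=\frac\kappa{2\tau}.$$
Note that $1\lesssim\kappa\le1/18$. The next result says that an epoch acts like a time-invariant system on the environment, with errors proportional to the local disagreement and to the registers.

**Proposition V.1 (One epoch).** *Run one epoch of the modified algorithm from a regular configuration and deterministic $\mathbf x,\mathbf v_l$. Let $(m,f,\mathcal V)$ be the $W$-forecast of $\mathbf x$, let $u_l=P_WJ_0^*\mathbf v_l$, and let $\mathcal E^2=\mathcal V+|f|^2$. Primes denote the same quantities at the start of the next epoch. Then*
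$$\begin{aligned}q&=gRf+R^{1/2}(e_1+\zeta)+Re_2,\\ u_l'&=(1-\gamma_l)(Pu_l+R^{1/2}\xi_l)-\alpha q,\\ f'&=Pf+P\textstyle\sum_lu_l-q+e_0,\end{aligned}\tag{4}$$
*where the last identity holds when the final configuration is regular. The random errors satisfy $\mathbb E\zeta=0$ and*
$$\begin{gathered}\|e_1\|_{L^2}\lesssim\Gamma^{-5}\tau^{-1}\mathcal E,\qquad\|e_2\|_{L^2}\lesssim\tau^{-1}\mathcal E,\qquad\|\zeta\|_{L^2}\lesssim\Gamma^{-5}\mathcal E,\\ \|\xi_l\|_{L^2}\lesssim\sigma\|\mathbf v_l\|,\qquad\|e_0\|_{L^2}\lesssim\sigma\big(\mathcal E+\textstyle\sum_l\|\mathbf v_l\|\big).\end{gathered}\tag{5}$$
*Moreover,*
$$(\mathbb E\mathcal V')^{1/2}\le(1-\kappa/16)\mathcal V^{1/2}+C|f|+\textstyle\sum_l\|\mathbf v_l\|.\tag{6}$$

*Proof.* See Appendix B. ∎

The error $e_1$ comes from fluctuations of the density. We treat it as adversarial, so the recurrence needs a stability margin at every time scale. This is the purpose of the registers, whose combined filter is
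$$F(s)=1+\sum_{l=1}^K\frac{\alpha}{s+\gamma_l}.$$
Let $\delta=\gamma_K/\Gamma=\sqrt\mu/(\Gamma\tau^2)$.

**Lemma V.2 (Stability margin).** *If $|1+s|\ge1-\delta$, then*
$$|F(s)|\ge\tfrac12,\qquad |s|\le3|s+\gamma_l|,\qquad \frac\alpha{|s+\gamma_l|}\le\Gamma|F(s)|.\tag{7}$$
*If also $\gamma_K^2/\alpha\le\beta\le|1+s|/100$, then $\Sigma=|s|+\beta|F(s)|$ satisfies*
$$\Sigma\ge\sqrt{\alpha\beta}/\Gamma,\qquad |s+\beta F(s)|\ge\Sigma/\Gamma.\tag{8}$$

*Proof.* Let $B=\mu^{-1/(2K)}$ and $\varrho=|s|+\gamma_K$. Recall that $\Gamma\ge C_0KB^2$ and that $K\alpha$ is small.

We have $|s+\gamma_l|\ge|1+s|-(1-\gamma_l)\ge\gamma_l/2$. Hence $|s|\le3|s+\gamma_l|$ and $\varrho\le5|s+\gamma_l|$. Also $\operatorname{Re}s\ge-\delta-|s|^2/2$, so
$$\operatorname{Re}F\ge1-\tfrac92K\alpha+\sum_l\frac{\alpha\gamma_l}{2|s+\gamma_l|^2}.$$
If $\varrho\le\alpha$, some $\gamma_l$ lies in $[\varrho/B,\varrho]$, and its term is at least $\alpha/(8B\varrho)$. If $\varrho>\alpha$, that number is below $1/8$. In both cases,
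$$\operatorname{Re}F\ge\frac12+\frac\alpha{8B\varrho},\qquad |F|\le1+\frac{5K\alpha}\varrho\le40BK\operatorname{Re}F .$$
This gives (7). If $|s|\le\sqrt{\alpha\beta}$, then $\varrho\le2\sqrt{\alpha\beta}$ and $\beta|F|\ge\sqrt{\alpha\beta}/(16B)$. Thus $\Sigma\ge\sqrt{\alpha\beta}/(16B)$ in all cases.

The last inequality is clear when $|s|>2\beta|F|$. Otherwise
$$\beta\operatorname{Re}F\ge\frac\Sigma{120BK}\ge\frac{\gamma_K}{1920B^2K}\ge4\delta ,$$
and $|s|^2\le2\beta|s||F|\le2\beta(|s|+3K\alpha)$. Since $\beta\le(1+|s|)/100$, the latter forces $|s|\le1/10$. It then gives $|s|^2/2\le\beta/8\le\frac14\beta\operatorname{Re}F$. Therefore $\operatorname{Re}(s+\beta F)\ge\frac12\beta\operatorname{Re}F\ge\Sigma/\Gamma$. ∎

We can now state the main result.

**Theorem V.3 (Accelerated consensus under motion).** *There is $C_0=C_0(\Delta,\rho_0,\vartheta)$ such that the following holds under Assumption II.1. Take the parameters of Section III, with $W\le S^2$. With probability at least $1-1/S$, Algorithm 1 satisfies*
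$$\|\mathbf x(n)-\bar x\mathbf 1\|\le S^4(1-\delta)^n\|\mathbf x(0)-\bar x\mathbf 1\|$$
*simultaneously for all $\mathbf x(0)$ and all $n\le S^4$. In particular, for $e^{-S}\le\varepsilon<1$, it reaches relative error $\varepsilon$ within time*
$$4\,\Gamma^{421}\mu^{-1/2}\log(S^4/\varepsilon).$$

*Proof.* See Appendix C. ∎

**Corollary V.4.** *Let Assumption II.1 hold, with $S$ large and $e^{-S}\le\varepsilon<1$. For $K=\lceil\log S\rceil$, the time in Theorem V.3 is*
$$\mu^{-1/2}(\log S)^{O(1)}\log(S/\varepsilon).$$
*For fixed $K>364$, it is at most $\mu^{-1/2-421/K}(\log S)^{O(1)}\log(S/\varepsilon)$.*

*Proof.* We have $\mu^{-1/K}\le S^{2/K}$. Hence $\Gamma=O(\log S)$ in the first case, and $W=\Gamma^{364}\le S^2$ for large $S$ in both. ∎

**Remark V.5.** The exponents were chosen to keep the proof short, and these parameters are not meant for networks of practical size. We do not know whether the logarithms can be removed, or whether one register suffices.

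We close the section with a discussion of the assumptions.

- *Connectivity.* Only the environment must be connected. At bounded density, a positive expected fraction of the agents is isolated in each round.
- *Knowledge.* The agents share a clock and the parameters of Section III. They need nothing else about the environment.
- *Weights.* The matrix $\mathbf I-\mathbf L(t)$ may have negative diagonal entries at crowded sites. The proof allows this.
- *Motion.* The proof relies on the independence of the walks. It makes no claim about adversarial motion.

## VI. Comparison with Other Methods

Let $\phi$ be a unit eigenvector of $\Lambda$ for $\mu_*$. In parts (i) and (ii) below, take $\mathbf x(0)=J_0\phi$ and let $\operatorname{err}(t)=\|\mathbf x(t)-\bar x\mathbf 1\|_{L^2}$, where $t$ is physical time. Then $\operatorname{err}(0)\le1$.

**Proposition VI.1.** *Let Assumption II.1 hold with $N\ge16$.*

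*(i) Run the standard iteration with symmetric stochastic matrices whose diagonal entries are at least $\epsilon>0$. The matrices may depend on the history up to their time. Then $\operatorname{err}(t)\ge1/2$ for $t\le\epsilon/(200\mu_*)$.*

*(ii) Suppose that links join only agents at the same site. Let*
$$\mathbf x(t)=\mathbf x(0)+\sum_{s\le t}c_{t,s}\mathbf L(s)\mathbf y(s),$$
*with deterministic $c_{t,s}$ and square integrable messages $\mathbf y(s)$ determined by the history up to time $s$. Then $\operatorname{err}(t)\ge e^{-\mu_*t}-1/4$.*

*(iii) On the $\ell\times\ell$ grid, consider any algorithm at a time $t\le\ell/(C\log\ell)$. With probability tending to one, some input in $\{0,1\}^N$ leaves an agent with error at least $1/8$.*

*Proof.* Note that $\|J_t\phi\|_{L^2}=1$ and $\|\bar x\mathbf 1\|_{L^2}=N^{-1/2}\le1/4$.

(i) Let $Q(t)=\mathbb E\|\mathbf x(t)-J_t\phi\|^2\le4$. Between rounds, the generator of the walks gives $\dot Q\le2\mu_*\sqrt Q+2\mu_*\le6\mu_*$. At a round, $0\preceq\mathbf I-\mathbf A\preceq2(1-\epsilon)\mathbf I$. Expanding the square shows that $Q$ increases by at most
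$$\frac1{2\epsilon}\mathbb E\langle J_t\phi,(\mathbf I-\mathbf A)J_t\phi\rangle\le\frac{\mu_*}{2\epsilon}.$$
Here we used that the total weight across an edge is at most the number of agents at one end. Thus $Q(t)\le7\mu_*t/\epsilon\le1/16$, and the triangle inequality gives the claim.

(ii) Now $\mathbf L(s)J_s\phi=0$. Hence
$$\mathbb E\langle J_t\phi,\mathbf L(s)\mathbf y(s)\rangle=e^{-\mu_*(t-s)}\mathbb E\langle J_s\phi,\mathbf L(s)\mathbf y(s)\rangle=0 .$$
So $\mathbb E\langle J_t\phi,\mathbf x(t)\rangle=e^{-\mu_*t}$, and Cauchy–Schwarz applies.

(iii) With probability tending to one, no agent makes more than $O(\log\ell)$ jumps in any of the first $\ell$ unit intervals, and the left and right thirds of the grid each start with at least $N/4$ agents. The right group then cannot influence the left group by time $t$. Compare the zero input with the indicator of the right group. Their averages differ by at least $1/4$. ∎

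On the grid, $\mu_*\asymp\ell^{-2}$. By (iii), Corollary V.4 with $\mu=\mu_*$ is optimal there up to logarithms.

## VII. Conclusions

For independent random walkers on a large graph of bounded degree, the square root speed-up of consensus is available up to logarithmic factors, even at constant density and with failing links. The Chebyshev recurrence with the corresponding tuning diverges. A recurrence with several damping rates succeeds, because it tolerates the density fluctuations at every time scale. Practical parameters and correlated motions remain open.

## Appendix

### A. Proof of Theorem IV.1

Here constants may also depend on $\rho_1$ and $\omega$. Put $\mathbf e(n)=T_n(c-d)(\mathbf x(n)-\bar x\mathbf 1)$. For $n\ge2$, the pair $(\mathbf e(n),\mathbf e(n-1))$ is obtained from the preceding pair by
$$\mathbf G(n)=\begin{pmatrix}2(c\mathbf A(n)-d\mathbf I)&-\mathbf I\\ \mathbf I&0\end{pmatrix}.$$
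This map has determinant one on $\mathbf 1^\perp\times\mathbf 1^\perp$, which has dimension $N'=2N-2$. Let $\mathbf M_n=\mathbf G(n)\cdots\mathbf G(1)$. For matrices of determinant one, $\pi(G)\psi=\psi\circ G^{-1}$ defines a unitary representation on square integrable functions.

*Step 1: an isolated pair.* Consider two agents with no links to the others. Let $\iota\in\{0,1\}$ indicate whether they are linked to each other. On the plane of their differences, $\mathbf G$ acts by
$$G_\iota=\begin{pmatrix}2(c-d)-\iota s&-1\\1&0\end{pmatrix},\qquad s=4c\omega>4\omega .$$
Its action on the orthogonal complement does not depend on $\iota$. Moreover,
$$G_{\iota'}G_\iota=G_0V^{\iota'}U^\iota G_0,\qquad U=\begin{pmatrix}1&-s\\0&1\end{pmatrix},\quad V=\begin{pmatrix}1&0\\s&1\end{pmatrix}.$$

Let $\psi\in L^2(\mathbb R^2)$ have norm one, and let $k=\lceil1/\omega\rceil$. Suppose that the cone $\mathcal C=\{|u_1|<|u_2|\}$ carries at least half of $|\psi|^2$. The cones $\mathcal C$, $U^k\mathcal C$ and $U^{-k}\mathcal C$ are disjoint, so one of the last two carries at most a quarter. Hence
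$$k\|\pi(U)\psi-\psi\|\ge2^{-1/2}-\tfrac12>\tfrac15 .$$
If $\mathcal C$ carries less than half, the same argument applies to $V$ and the complementary cone.

Suppose now that each value of $(\iota,\iota')$ has probability at least $c_1$. A random unit vector $Y$ and an independent copy $Y'$ satisfy $\|\mathbb EY\|^2=1-\frac12\mathbb E\|Y-Y'\|^2$. Therefore
$$\|\mathbb E\,\pi(G_{\iota'}G_\iota)\|\le\theta:=\big(1-c_1^2/(25k^2)\big)^{1/2}<1.\tag{9}$$

*Step 2: many pairs.* For large $S$, choose greedily $\gtrsim S$ paths $i\sim j\sim j'$ with $\operatorname{dist}(i,j')=2$, at mutual distances at least two. Draw a link coin for every pair of agents at every integer time. An *encounter* occurs on a path in block $n$ if there are agents $a,b$ such that:

- at times $3n+1$ and $3n+2$, agent $a$ is at $i$, agent $b$ is in $\{j,j'\}$, their coin allows a link, and no other agent is within distance one of the path;
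- at times $3n$ and $3n+3$, agent $b$ is at $j$.

An encounter has probability $\gtrsim N^2S^{-2}(1-C/S)^N\gtrsim1$. Let $Z_n$ count the encounters in the first $n$ blocks. By the ergodic theorem, $\lim Z_n/n\gtrsim N$ almost surely.

Condition on all positions and coins at integer times, except for the two choices between $j$ and $j'$ in each encounter. These choices do not affect which encounters occur. By the Markov property, they are conditionally independent for different encounters. Each of the four possibilities has probability at least a constant $c_1>0$, since $P_1$ is bounded below on equal or adjacent sites.

Within a block, the representation is a tensor product over the planes of the encounters and their orthogonal complement. Different blocks are conditionally independent. By (9), the conditional mean of $\pi(\mathbf M_{3n})$ has norm at most $\theta^{Z_n}$.

For a normalized isotropic Gaussian $\psi$, direct integration gives $\langle\pi(\mathbf M)\psi,\psi\rangle\ge\|\mathbf M\|^{-N'}$. Thus
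$$\mathbb E\big[\theta^{-Z_n}\|\mathbf M_{3n}\|^{-N'}\big]\le1 .$$
Markov's inequality and the Borel–Cantelli lemma give
$$\liminf_n\tfrac1{3n}\log\|\mathbf M_{3n}\|\ge\gamma_*>0$$
almost surely, with $\gamma_*$ independent of $S$, $\lambda_m$ and $\lambda_M$.

*Step 3: every initial vector.* We use the following result [19]. Let $Y_n$ be i.i.d. invertible matrices with $\log^+\|Y_1^{\pm1}\|$ integrable, whose support has no common invariant subspace other than zero and the whole space. Then each fixed nonzero vector almost surely has the same exponential growth rate as $\|Y_n\cdots Y_1\|$.

Positions and coins form a finite Markov chain with all transitions positive. Cut the product at the returns to a fixed state $\Omega_0$. The pieces are i.i.d. and satisfy the integrability condition. Their support contains $\mathbf G(\Omega_0)$ and $\mathbf G(\Omega_0)\mathbf G(\Omega)$ for every other state $\Omega$. An invariant subspace is therefore invariant under every $\mathbf G(\Omega)$.

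For any agents $a,b$, there are two states whose graphs differ only by an isolated link $ab$. Subtracting their matrices shows that an invariant subspace containing $(\mathbf u,\mathbf u')$ also contains $((u_a-u_b)(1_a-1_b),0)$, where $1_a$ is a coordinate vector.

A nonzero invariant subspace contains a pair with $\mathbf u\ne0$, after applying $\mathbf G$ if necessary. It then contains some $(1_a-1_b,0)$, and hence all of $\mathbf 1^\perp\times\{0\}$. Applying $\mathbf G$ shows that it is the whole space.

We apply the quoted result from the first visit to $\Omega_0$. The gaps between returns are $o(n)$, so $(\mathbf e(n),\mathbf e(n-1))$ grows at rate at least $\gamma_*$. Finally, $c-d=1+2(1-\lambda_M)/(\lambda_M-\lambda_m)<1+2\epsilon_0$. For small $\epsilon_0$, this gives $T_n(c-d)\le e^{\gamma_*n/2}$. ∎

### B. Proof of Proposition V.1

We need four auxiliary results.

**Lemma B.1 (Walks).** *For $0<t\le S^2$, we have $P_t(i,j)\le3t^{-1/2}$. From any configuration and for any deterministic $\mathbf y$,*
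$$\mathbb E\|(J_t^*-P_tJ_0^*)\mathbf y\|_*^2\lesssim\sqrt{\Gamma t}\,\|\mathbf y\|^2 .$$

*Proof.* Summing differences along a simple path from a minimum to a maximum of $f^2$ gives $\max f^2\le\|f\|^2/S+2\|f\|\|\nabla f\|$. The spectral theorem gives
$$\|\nabla P_tf\|\le(2et)^{-1/2}\|f\|.\tag{10}$$
Hence $P_t(i,j)\le\|P_{t/2}\|_{2\to\infty}^2\le1/S+2(et)^{-1/2}$.

By independence, and because $\|1_i-1_j\|_*^2\le\operatorname{dist}(i,j)$, the second expression is at most $\rho^{-1}\|\mathbf y\|^2\max_a\mathbb E\operatorname{dist}(X_a(0),X_a(t))$. The Varopoulos–Carne bound [20] states that
$$(I-\Lambda/\Delta)^k(i,j)\le2e^{-\operatorname{dist}(i,j)^2/(2k)} .$$
By Jensen's inequality, the mean squared distance after $k$ such steps is at most $2k\log(2S)$. Our walk makes a Poisson number of these steps, with mean $\Delta t$. ∎

**Lemma B.2 (Typical configurations).** *Independent uniform positions are regular with probability at least $1-S^{-10}$. Independent positions with density $m$ satisfying $\|m-1\|_\infty\le\sigma$ are smooth with probability at least $1-S^{-10}$.*

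*Proof.* The sum $\rho^{-1}\sum_a\phi(X_a)$ has terms bounded by $\|\phi\|/\rho$ and variance at most $2\|\phi\|^2/\rho$. By Bernstein's inequality, it deviates from its mean by more than $\Gamma\|\phi\|/8$ with probability at most $2e^{-\Gamma/C}$.

For regularity, take $\phi=P_W1_i$, whose norm is at most $2W^{-1/4}$.

For smoothness, take $\phi=P_t1_i$ and $\phi=P_t(1_i-1_j)$ with $i\sim j$. By Lemma B.1 and (10), their norms are at most $2\tau^{-1/4}$ and $\tau^{-1/2}$. The corresponding means are within $\sigma$ of $1$ and within $2\sigma$ of $0$. Use a union bound over sites, edges and a grid of times with spacing $1/\tau$. Between grid points, the maximum principle gives $|\partial_tm^t_i|\le2\Delta$. Since $\Gamma\ge C_0\log S$, both claims follow. ∎

**Lemma B.3 (Gradient of a forecast).** *From a smooth configuration, every $\tau$-forecast satisfies $\|\nabla f\|^2\lesssim\Gamma^2\tau^{-1}\mathcal V$.*

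*Proof.* Regard the $t$-forecast as a function of $t$. Both $m$ and $mf$ solve the heat equation. Therefore
$$\dot{\mathcal V}=\sum_{\text{edges }ij}(m_i+m_j)(f_i-f_j)^2,\qquad \dot f=-\Lambda f+\psi,\qquad \psi_i=\sum_{j\sim i}\frac{m_j-m_i}{m_i}(f_j-f_i).$$
On $[\tau/2,\tau]$, smoothness gives $\dot{\mathcal V}\ge\|\nabla f\|^2$ and
$$\tfrac d{dt}\|\nabla f\|^2\le\tfrac12\|\psi\|^2\le4\Delta\Gamma^2\tau^{-1}\|\nabla f\|^2 .$$
So on the last interval of length $\tau/\Gamma^2$, the quantity $\|\nabla f\|^2$ is at least $e^{-4\Delta}$ times its final value. Integrate $\dot{\mathcal V}$ over that interval. ∎

Let $\Lambda_m$ be the Laplacian of the environment with edge weights $m_im_j$.

**Lemma B.4 (One round).** *Let the positions be independent with $\frac12\le m\le\frac32$. Let $\mathbf y$ have profile $(m,f,\mathcal V)$, and put $\mathcal D=\mathbb E\langle\mathbf y,\mathbf L\mathbf y\rangle$. Then*
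$$\mathbb EJ^*\mathbf L\mathbf y=\kappa\Lambda_mf,\qquad\mathcal D\ge\tfrac\kappa2\mathcal V,\qquad\mathbb E\|\mathbf L\mathbf y\|^2\le\tfrac12\mathcal D,\qquad\mathbb E\|J^*\mathbf L\mathbf y\|_*^2\lesssim\mathcal D .$$
*Also $\mathbb E\langle J\phi,\mathbf LJ\phi\rangle\le\|\nabla\phi\|^2$ for every deterministic $\phi$.*

*Proof.* The mean at site $i$ is
$$\frac{\vartheta h}\rho\sum_{j\sim i}\sum_{a,b}p_a(i)p_b(j)(y_a-y_b)=\kappa(\Lambda_mf)_i ,$$
since the terms with $a=b$ vanish. Keeping only the links within a site gives
$$\mathcal D\ge\frac\kappa\rho\sum_im_i\sum_ap_a(i)(y_a-f_i)^2\ge\frac\kappa2\mathcal V .$$

Given a link $ab$, the expected degree of $a$ is at most $1+\frac32(\Delta+1)\rho=1/(4h)$. Cauchy–Schwarz on each entry of $\mathbf L\mathbf y$ gives the third claim.

For an edge $ij$, let $\Theta_{ij}$ be $h/\rho$ times the sum of $y_a-y_b$ over the links with $a$ at $i$ and $b$ at $j$. Then $\|J^*\mathbf L\mathbf y\|_*^2\le\sum\Theta_{ij}^2$. Let $N_i$ be the number of agents at $i$. Given one such link, $N_iN_j$ has mean at most $(1+\frac32\rho)^2$. Cauchy–Schwarz gives $\mathbb E\sum\Theta_{ij}^2\le h\rho^{-1}(1+\frac32\rho)^2\mathcal D\lesssim\mathcal D$.

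The last claim follows from $\mathbb EN_iN_j\le\frac94\rho^2$ and $\frac94\kappa\le1$. ∎

**Proof of Proposition V.1.** Let $G=P_Wf$. For $x\ge0$, each of $(1-e^{-x})^2$, $xe^{-2x}$ and $xe^{-x}$ is at most $1-e^{-2x}$. Hence
$$\|f-G\|\le|f|,\qquad\sqrt W\|\nabla G\|\le|f|,\qquad W\|\Lambda G\|\le|f|.$$
In the same way, for $\psi$ with zero sum and for any $\phi$,
$$\|R^{-1/2}P_W\psi\|\le W^{-1/2}\|\psi\|_*,\qquad\|R^{-1}P_W\Lambda\phi\|\le W^{-1}\|\phi\|.\tag{11}$$

Let $t_k=W+k\tau$. Let $\chi_k$ indicate that round $k$ is performed, and let $\mathbf y_k$ be the vector after it, with $\mathbf y_{-1}=\mathbf x$. Put
$$\mathcal D_k=\mathbb E\,\chi_k\langle\mathbf y_{k-1},\mathbf L(t_k)\mathbf y_{k-1}\rangle .$$
At every time $t\ge W$, the positions are independent with density within $\sigma$ of one. By Lemma B.2, $\Pr(\chi_k=0)\le S^{-10}$.

Lemma B.4 applies directly to round $0$ and gives $\mathcal D_0\ge\kappa\mathcal V/2$. It applies to a performed round $k\ge1$ after conditioning on the history up to $t_{k-1}$. The relevant profile is then the $\tau$-forecast of $\mathbf y_{k-1}$. We denote its density and local mean by $m_k$ and $f_k$.

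*Step 1: energy.* Let $\mathbf y(t)$ be the current vector, held constant after time $2W$. Put $Q(t)=\mathbb E\|\mathbf y(t)-J_tG\|^2$ for $W\le t\le3W$. By (3), $Q\le\mathcal V+2|f|^2$ just before round $0$. Between rounds, the generator of the walks gives
$$\dot Q\le2\mathbb E\langle\mathbf y-J_tG,J_t\Lambda G\rangle+3\|\nabla G\|^2\le\frac3W\big(|f|\sqrt Q+|f|^2\big).$$
At a round, since $\mathbf L\succeq0$,
$$\|\mathbf y-\mathbf L\mathbf y-JG\|^2\le\|\mathbf y-JG\|^2-\langle\mathbf y,\mathbf L\mathbf y\rangle+\langle JG,\mathbf LJG\rangle+\|\mathbf L\mathbf y\|^2 .$$
By Lemma B.4, $Q$ increases by at most $-\mathcal D_k/2+|f|^2/W$. Summing these contributions gives
$$Q(t)+\tfrac12\sum_{t_k\le t}\mathcal D_k\le\mathcal V+6|f|\sup\sqrt Q+9|f|^2 .$$
The same bound holds with all rounds omitted, that is, for $\mathbb E\|\mathbf x-J_tG\|^2$. Writing $\mathbf w_k=\mathbf x-\mathbf y_k$, we conclude that
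$$\sup Q+\sum_k\mathcal D_k+\max_k\mathbb E\|\mathbf w_k\|^2\lesssim\mathcal E^2.\tag{12}$$

The bound on $\mathcal D_0$ and Young's inequality also give $Q(3W)\le(1-\kappa/8)\mathcal V+C|f|^2$. By (3),
$$\mathbb E\mathcal V'\le\mathbb E\big\|\mathbf y_M+\textstyle\sum_l\mathbf v_l-J_{3W}G\big\|^2 .$$
This proves (6).

*Step 2: the flux.* Define $q=P_WJ_{2W}^*\mathbf w_M$. For $k\ge1$,
$$J_{t_k}^*\mathbf w_k=P_\tau J_{t_{k-1}}^*\mathbf w_{k-1}+\chi_k\kappa\Lambda_{m_k}f_k+\zeta_k ,$$
where the $\zeta_k$ are martingale differences with zero sum. Lemmas B.1 and B.4, together with (12), give $\mathbb E\|\zeta_k\|_*^2\lesssim\sqrt{\Gamma\tau}\,\mathcal E^2+\mathcal D_k$. Iterating,
$$q=P_W\Big[P_WJ_W^*\mathbf L(W)\mathbf x+\sum_{k=1}^MP_{2W-t_k}\big(\chi_k\kappa\Lambda_{m_k}f_k+\zeta_k\big)\Big].$$

The terms $\zeta_k$ define $R^{1/2}\zeta$. By orthogonality and (11),
$$\mathbb E\|\zeta\|^2\lesssim W^{-1}(M\sqrt{\Gamma\tau}+1)\mathcal E^2\lesssim\Gamma^{-10}\mathcal E^2 .$$
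Round $0$ contributes $O(W^{-1/2}\mathcal E)$ to $\|e_1\|_{L^2}$. For the remaining terms, write
$$\chi_k\Lambda_{m_k}f_k=\chi_k(\Lambda_{m_k}-\Lambda)f_k-(1-\chi_k)\Lambda G+\chi_k\Lambda(f_k-G)+\Lambda G .$$
We treat these four terms in order, using (11) and (12).

1. When $\chi_k=1$, smoothness gives $\|(\Lambda_{m_k}-\Lambda)f_k\|_*\le3\Gamma\tau^{-1/4}\|\nabla f_k\|$. Lemmas B.3 and B.4 give $\mathbb E\chi_k\|\nabla f_k\|^2\lesssim\Gamma^2\tau^{-1}\mathcal D_k$. The contribution to $\|e_1\|_{L^2}$ is
$$\lesssim W^{-1/2}\Gamma^2\tau^{-3/4}\sum_k\sqrt{\mathcal D_k}\lesssim\Gamma^2\tau^{-5/4}\mathcal E=\Gamma^{-5}\tau^{-1}\mathcal E .$$
2. The second term contributes at most $W^{-1/2}MS^{-5}\|\nabla G\|\le\Gamma^{-5}\tau^{-1}\mathcal E$ to $\|e_1\|_{L^2}$.
3. By (3), $\mathbb E\chi_k\|f_k-G\|^2\le2\sup Q$. The third term contributes $O(M\mathcal E/W)=O(\mathcal E/\tau)$ to $\|e_2\|_{L^2}$.
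4. On an eigenvector of $\Lambda$ with eigenvalue $\lambda$, put $x=W\lambda$ and $r=1-e^{-2x}$. The fourth term multiplies $f$ by $2gx$ times an average of numbers $e^{-\theta x}$ with $\theta\in[2,3]$. This factor is $g(r+O(r^2))$, uniformly in $x\ge0$. It yields $gRf$ and contributes $O(g|f|)$ to $\|e_2\|_{L^2}$.

This proves the first line of (4), with its bounds.

*Step 3: the registers.* Let $\Pi=P_WJ_{2W}^*$. Lemma B.1 and (11) give $\Pi\mathbf v_l=Pu_l+R^{1/2}\xi_l$, with
$$\mathbb E\|\xi_l\|^2\lesssim\sqrt{\Gamma/W}\,\|\mathbf v_l\|^2\le\sigma^2\|\mathbf v_l\|^2 .$$
Applying $\Pi$ to (2) gives the second line of (4).

*Step 4: the local mean.* We have $m'=\Pi\mathbf 1$ and $m'f'=\Pi(\mathbf x-\mathbf w_M+\sum_l\mathbf v_l)$. If the final configuration is regular, set
$$e_0=\frac{\Pi\mathbf x-m'Pf}{m'}+\Big(\frac1{m'}-1\Big)\Pi\Big(\sum_l\mathbf v_l-\mathbf w_M\Big)+R^{1/2}\sum_l\xi_l .$$
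Otherwise set $e_0=0$. This gives the last line of (4).

On the regular event, $|1/m'-1|\le2\sigma$, and Cauchy–Schwarz gives $\|\Pi\|^2\le\max m'\le3/2$. So the last two terms obey (5).

The numerator of the first term, at site $i$, is a sum of independent variables:
$$\rho^{-1}\sum_aP_W(X_a(2W),i)\,(x_a-(Pf)_i).$$
Its mean is $\sum_jP_{ij}(m_j-1)(f_j-(Pf)_i)$. We have
$$\sum_{i,j}P_{ij}(f_j-(Pf)_i)^2=\langle f,(I-P^2)f\rangle\le2|f|^2 ,$$
so the vector of means has norm at most $2\sigma|f|$. By Lemma B.1, the variances sum to at most
$$\frac3{\rho\sqrt W}\Big(\mathcal V+\sum_{i,j}m_jP_{ij}(f_j-(Pf)_i)^2\Big)\lesssim\sigma^2\mathcal E^2 .$$
This completes the proof of (5). ∎

### C. Proof of Theorem V.3

Run the modified algorithm from a deterministic $\mathbf x(0)$ with zero average. Let $\nu$ be the first epoch whose initial configuration is not regular, capped at $S^4+1$. In this appendix, $f_n$, $\mathcal V_n$ and $\mathcal E_n$ refer to the start of epoch $n$. For a random sequence, define
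$$[\![\psi]\!]^2=\sum_{n\ge0}(1-\delta)^{-2n}\mathbb E\|\psi_n\|^2 .$$

Apply Proposition V.1, conditionally on the past, in each epoch $n<\nu$. Set all errors to zero for $n\ge\nu$. Solve the linear system (4) with these errors for all $n$, starting from $\theta_0=f_01_{\nu>0}$ and $u_l=0$. Denote its first component by $\theta_n$. Then $\theta_n=f_n$ for $n<\nu$, and $\|\theta_0\|\le2\|\mathbf x(0)\|$. Define
$$\mathcal O=[\![R^{1/2}\theta_n]\!]+[\![\theta_{n+1}-\theta_n]\!],\qquad\mathcal U=[\![1_{n<\nu}\sqrt{\mathcal V_n}]\!],\qquad\mathcal Y=\sum_l[\![1_{n<\nu}\mathbf v_l(n)]\!].$$
The last two are finite because $\nu$ is bounded. We bound $\mathcal O$ in terms of $\mathcal U+\mathcal Y$, and then conversely.

*Step 1: the system on the sites.* The constant component of $\theta$ contributes at most $[\![e_0]\!]$ to $\mathcal O$. Consider any other eigenvector of $P$, with eigenvalue $p$, and put $r=1-p\ge\mu$.

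Use the transform $\hat\psi(z)=\sum_n\psi_nz^{-n}$. Put $s=z/p-1$ and $F=F(s)$. Eliminating $u_l$ from (4) gives
$$Z\hat\theta=z\theta_0+\hat e_0-F\big(\sqrt r(\hat e_1+\hat\zeta)+r\hat e_2\big)+\sum_l\frac{(1-\gamma_l)\sqrt r}{s+\gamma_l}\hat\xi_l,\qquad Z=z-p+grF .$$

For $|z|\ge1-\delta$, Lemma V.2 applies with $\beta=gr/p$. Indeed, $\alpha\beta\ge\alpha^2\mu=\gamma_K^2$ and $\beta/|1+s|\le2g$. Writing $D=|z-p|$, we obtain
$$\Gamma|Z|\ge D+gr|F|\gtrsim\sqrt{\alpha gr}/\Gamma.\tag{13}$$
The second inequality follows from (8) if $p\ge1/2$, and from $D\ge1/4$ otherwise. All poles therefore lie in $|z|<1-\delta$. So $\mathcal O$ is finite, and Parseval's identity applies on the circle $|z|=1-\delta$.

On this circle, the outputs have weight $o=\sqrt r+|z-1|\le2\sqrt r+D$. By (7), $D|F|\le D+3K\alpha\le3$. Put $H=o\sqrt r|F|/|Z|$. By (13) and the arithmetic–geometric mean inequality,
$$H\le\Gamma\Big(\frac2g+\frac12\sqrt{\frac{D|F|}g}\Big)\lesssim\Gamma\tau .$$

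Note that $r\le D+\delta$. Where $D\ge\alpha$, we have $r\le2D$ and $|F|\le1+3K\le\Gamma$, so $H\le5\Gamma^2$. The remaining points form an arc of length $O(\alpha)=O(\tau^{-2})$, which is empty unless $r\le2\alpha$. Together with (7) and (13), this gives the following bounds, up to constants.

| Input | Gain | Bound |
|---|---|---|
| $e_1$ | $\sup H$ | $\Gamma\tau$ |
| $e_2$ | $\sup\sqrt r\,H$ | $\Gamma^2$ |
| $\zeta$ | root mean square of $H$ | $\Gamma^2$ |
| $\xi_l$ | $\sup\Gamma H/\alpha$ | $\Gamma^2\tau^3$ |
| $e_0,\ \theta_0$ | $\sup o/\lvert Z\rvert$ | $\Gamma^2\tau^{3/2}$ |

The root mean square suffices for $\zeta$ because its terms are martingale differences, so $\mathbb E|\hat\zeta(z)|^2$ is constant on the circle.

Now use (5), the value $\sigma=\Gamma^{-6}\tau^{-3}$, and $[\![1_{n<\nu}\mathcal E_n]\!]\le\mathcal O+\mathcal U$. We obtain
$$\mathcal O\lesssim\Gamma^{-3}(\mathcal O+\mathcal U+\mathcal Y)+\Gamma^2\tau^{3/2}\|\mathbf x(0)\|.\tag{14}$$

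*Step 2: the agents.* Since $\delta$ is much smaller than $\kappa$, inequality (6) gives
$$\mathcal U\lesssim\|\mathbf x(0)\|+\mathcal O+\mathcal Y.\tag{15}$$

By (2), the sequence $\mathbf v_l$ is obtained from the increments $\mathbf x(n+1)-\mathbf x(n)$ through the strictly causal filter
$$\Psi_l(z)=\frac\alpha{(z-1+\gamma_l)F(z-1)} .$$
By (7), $|\Psi_l|\le\Gamma$ and $|(z-1)\Psi_l|\le6\alpha$ for $|z|\ge1-\delta$.

Split $\mathbf x(n)=\mathbf a(n)+\mathbf b(n)$, with $\mathbf a(n)=J_{(2n+1)W}f_n$. By (3), $[\![1_{n<\nu}\mathbf b(n)]\!]=\mathcal U$. Moreover,
$$\mathbf a(n+1)-\mathbf a(n)=J_{(2n+3)W}(f_{n+1}-f_n)+(J_{(2n+3)W}-J_{(2n+1)W})f_n .$$
Given the history up to a regular start of epoch $n+1$, the first term has mean square at most $\frac32\|f_{n+1}-f_n\|^2$. Given the history up to a regular start of epoch $n$, the second has mean square at most $3|f_n|^2$. Hence
$$[\![1_{n+1<\nu}(\mathbf a(n+1)-\mathbf a(n))]\!]\lesssim\mathcal O .$$

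By strict causality, these truncations do not change $\mathbf v_l(n)$ for $n<\nu$. Apply $\Psi_l$ to the increments of $\mathbf a$. The increments of $\mathbf b$ have transform $(z-1)\hat{\mathbf b}-z\mathbf b(0)$, so apply $(z-1)\Psi_l$ to $\mathbf b$ and $\Psi_l$ to the initial term. Summing over $l$ gives
$$\mathcal Y\lesssim K\alpha\,\mathcal U+K\Gamma(\mathcal O+\|\mathbf x(0)\|).$$
Since $K\alpha$ is small and $K\le\Gamma$, this and (15) imply
$$\mathcal U+\mathcal Y\lesssim\Gamma^2(\mathcal O+\|\mathbf x(0)\|).\tag{16}$$

*Step 3: conclusion.* Insert (16) into (14). The coefficient of $\mathcal O$ on the right is $O(1/\Gamma)$, so it is absorbed when $C_0$ is large. Therefore
$$\mathcal O+\mathcal U\lesssim\Gamma^4\tau^{3/2}\|\mathbf x(0)\| .$$

The vector $\mathbf x(n)$ has zero average. Apply (3) with $\phi$ constant and equal to the mean of $f_n$. Since $r\ge\mu$, we get $\|\mathbf x(n)\|^2\le2\mathcal E_n^2/\mu$ for $n<\nu$. Thus
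$$\mathbb E\sum_{n<\nu}(1-\delta)^{-2n}\|\mathbf x(n)\|^2\le\frac W\mu\|\mathbf x(0)\|^2\le S^4\|\mathbf x(0)\|^2 .$$

The index $\nu$ and the skipped rounds depend only on the positions. Let $\Phi_n$ be the linear map $\mathbf x(0)\mapsto\mathbf x(n)$ on $\mathbf 1^\perp$. Summing over an orthonormal basis gives
$$\mathbb E\sum_{n<\nu}(1-\delta)^{-2n}\|\Phi_n\|^2\le NS^4\le S^6 .$$
By Markov's inequality, with probability at least $1-S^{-2}$ we have $\|\Phi_n\|\le S^4(1-\delta)^n$ for all $n<\nu$.

By Lemma B.2, the probability that $\nu\le S^4$, or that a round is skipped in the epochs $n\le S^4$, is at most $(S^4+1)(M+1)S^{-10}\le S^{-2}$. Outside this event the modified algorithm coincides with Algorithm 1. This proves the first claim.

For the second, take $n=\lceil\delta^{-1}\log(S^4/\varepsilon)\rceil$. Since $\delta^{-1}\le S^2$ and $\varepsilon\ge e^{-S}$, we have $n\le S^4$. The elapsed time is
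$$2Wn\le4W\Gamma\tau^2\mu^{-1/2}\log(S^4/\varepsilon)=4\,\Gamma^{421}\mu^{-1/2}\log(S^4/\varepsilon).\qquad∎$$
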